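# Sharp Bounds on Decision Reversals in the Stochastic Dominance-based Rough Set Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic Dominance-based Rough Set Approach (DRSA) assigns an interval of classes to each training object, at a threshold $\frac12<\alpha<1$. When attributes are added one by one, this interval may be replaced by a disjoint one, which we call a reversal. Let $\rho=(1-\alpha)/\alpha$. In the variable precision rough set model with two classes, the fraction of objects reversed at least $j$ times is at most $\rho^j$. We prove that in two-class stochastic DRSA the supremum of this fraction, over training sets with any numbers of objects and attributes, is exactly

$$\min\left\{\rho,\ \frac{\rho}{(1-\rho^2)\lceil j/2\rceil},\ \frac{\rho^2}{(1-\rho^2)\lfloor j/2\rfloor}\right\}.$$

Thus the exponential decay is replaced by a decay of order $1/j$. For $K$ classes, the supremum of the average number of reversals is exactly $(K-1)\rho/(1-\rho)$, against $O(\log K)$ in the variable precision model for fixed $\alpha$. Both suprema remain the same if the most favorable order of attributes is chosen for each training set.

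**Keywords:** Dominance-based Rough Set Approach, Ordinal Classification, Isotonic Regression, Attribute Selection, Variable Precision Model, Upcrossing Inequalities.

## 1 Introduction

We consider a training set $X$ of $n$ objects, each assigned to a class $y(x)\in Y=\{1,\dots,K\}$ and evaluated on real-valued attributes $q_1,\dots,q_m$. The classes are ordered, and higher evaluations are expected to go with higher classes. In the Dominance-based Rough Set Approach (DRSA) [7], a new attribute can only enlarge the lower approximations of class unions. A conclusion drawn from some of the attributes is therefore never withdrawn.

Models that tolerate noise usually lose this property. One of them is the variable precision rough set model (VPRS) [14], which thresholds class frequencies in granules of indiscernible objects. Another is the stochastic DRSA of Kotłowski, Dembczyński, Greco and Słowiński [10], which thresholds the isotonic regressions of $K-1$ binary problems. In both, an object may move from the lower approximation of a class union to that of its complement, and back again, as attributes are added.

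It was shown in [10] that the two models rest on the same principles: maximum likelihood and empirical risk minimization. In this paper we determine how far this parallel extends when the set of attributes varies. For two classes, the worst-case average number of reversals is the same in both models. The parallel fails for the tail of the number of reversals, which we compute exactly (Theorem 6). For many classes it fails even on average (Theorem 7). No rule for ordering the attributes improves either result (Theorem 8).

The lack of monotonicity with respect to attributes is a known difficulty for VPRS reducts [1], and it motivated the monotonic variable consistency models of [2]. Quantitative bounds for VPRS follow from martingale theory, namely from the upcrossing inequalities of Doob [5] for the mean and of Dubins [6] for the tail. Exponential tails also hold for some sequences that are not martingales, such as ergodic averages of bounded functions [9].

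Isotonic regression is a conditional expectation with respect to a lattice of sets. Convergence theorems and maximal inequalities for increasing lattices are classical [3, 4, 11], and our bound for a single reversal is an inequality of this kind. Our bounds on averages adapt Doob's argument. We know of no earlier determination of the tail for lattices, and our main contribution is the constructions attaining the bounds. More recent work on the same estimator concerns a fixed order relation, for instance its optimality for scoring rules [8] and the largest number of its distinct values [13].

We start with VPRS in section 2 and give two lemmas on stochastic DRSA in section 3. Sections 4 and 5 solve the two-class problem, section 6 treats many classes, and section 7 deals with the order of attributes. All results are worst-case statements about training sets, with $n$ and $m$ unrestricted.

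## 2 Reversals in the variable precision rough set model

Throughout the paper $\frac12<\alpha<1$, and

$$\beta=1-\alpha,\qquad \gamma=\alpha-\beta,\qquad \rho=\beta/\alpha .$$

We write $Av(f)$ for the average of $f$ over $X$, and $I(\cdot)$ for the indicator function.

Let $p^t_k(x)$ be an estimate of $\Pr(y\ge k\mid x)$ obtained from the attributes $q_1,\dots,q_t$. We assume that it is nonincreasing in $k$, with $p_1^t=1$ and $p^t_{K+1}=0$. The lower approximations of the unions $Cl_k^{\ge}$ and $Cl_{k-1}^{\le}$ are the sets $\{p_k^t\ge\alpha\}$ and $\{p_k^t\le\beta\}$, respectively. The *stochastic decision* [10] is the interval $\delta_t(x)=[l_t(x),u_t(x)]$, where

$$l_t(x)=\max\{k: p_k^t(x)\ge\alpha\},\qquad u_t(x)=\min\{k:p^t_{k+1}(x)\le\beta\}. \tag{1}$$

The *number of reversals* $r(x)$ is the largest $r$ for which there exist $t_0<\dots<t_r$ with

$$\delta_{t_{i-1}}(x)\cap\delta_{t_i}(x)=\emptyset,\qquad i=1,\dots,r. \tag{2}$$

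For two classes, $r(x)$ counts the passages of $x$ from one lower approximation to the other, possibly through the boundary. In general,

$$\delta_s(x)\cap\delta_t(x)=\emptyset\ \Longrightarrow\ \text{for some }k\text{, one of }p_k^s(x),\,p_k^t(x)\text{ is}\ge\alpha\text{ and the other is}\le\beta. \tag{3}$$

Indeed, if $u_s(x)<l_t(x)$, one can take $k=l_t(x)$.

In VPRS, $p_k^t(x)$ is the frequency of $y\ge k$ in the granule of objects that agree with $x$ on $q_1,\dots,q_t$. The following bounds are standard consequences of martingale theory, the first being a form of Dubins' inequality. We include them for comparison.

**Theorem 1** *In VPRS with two classes, at most $\rho^jn$ objects have $r(x)\ge j$. With $K$ classes, $Av(r)\le 2\gamma^{-2}\ln K$.*

**Proof.** Draw $x$ uniformly from $X$, and let $\mu_t$ be the class distribution in its granule. Then $(\mu_t)$ is a martingale.

Let $K=2$. When $x$ enters the lower approximation of a class, the frequency of the other class is at most $\beta$. By the maximal inequality, it later reaches $\alpha$ with conditional probability at most $\rho$. The first bound follows by induction.

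For general $K$, let $\tau_0=1$. Let $\tau_{i+1}$ be the first $t>\tau_i$ at which the total variation distance between $\mu_t$ and $\mu_{\tau_i}$ is at least $\gamma/2$. By (3), each interval $(t_{i-1},t_i]$ in (2) contains one of these times. By Pinsker's inequality, each such step has Kullback–Leibler divergence at least $\gamma^2/2$. By optional stopping, with times truncated at $m$, the expected sum of the divergences equals the expected decrease of the entropy of $\mu_t$. This is at most $\ln K$. ■

The first bound is sharp. A granule with majority fraction $\alpha$ can be split into a pure granule and a granule of relative size $\rho$ in which the other class has fraction $\alpha$. Repeating this split shows also that the supremum of $Av(r)$ in two-class VPRS is $\sum_{j\ge1}\rho^j=\beta/\gamma$.

## 3 Stochastic DRSA with a growing set of attributes

We write $x\succeq_t x'$ if $q_s(x)\ge q_s(x')$ for all $s\le t$. An *upper set* at time $t$ is a set containing every object that dominates one of its elements. A *lower set* is the complement of an upper set. Both families are closed under unions and intersections, and both grow with $t$.

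From now on, $p_k^t$ is the isotonic regression of $I(y\ge k)$, that is, its least squares approximation among functions nondecreasing with respect to $\succeq_t$. It is nonincreasing in $k$ by [10, Lemma 5]. We use two facts about the isotonic regression $p$ of a function $v:X\to\{0,1\}$.

* **(F1)** On each of its level sets, $p$ equals the average of $v$ ([12]; [10, Theorem 3]).
* **(F2)** For $0<\theta<1$, both $\{p\ge\theta\}$ and $\{p>\theta\}$ maximize $\sum_{x\in S}(v(x)-\theta)$ over upper sets $S$. This is [10, Theorem 4], since the weighted reassignment cost equals a constant minus this sum.

In binary problems we use $Y=\{0,1\}$, and denote by $A_t$ and $B_t$ the lower approximations of class 1 and class 0. They are an upper set and a lower set, respectively.

**Lemma 2** *In a binary problem, for every lower set $D$ and every upper set $E$ at time $t$,*

$$\sum_{x\in A_t\cap D}\big(I(y(x)=1)-\alpha\big)\ge0,\qquad \sum_{x\in B_t\cap E}\big(I(y(x)=0)-\alpha\big)\ge0. \tag{4}$$

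**Proof.** Apply (F2) with $\theta=\alpha$ to compare $A_t$ with $A_t\setminus D$. Then apply it with $\theta=\beta$ to compare $X\setminus B_t$ with $(X\setminus B_t)\cup E$. ■

The next lemma allows us to prescribe the decisions. Suppose $q_t$ takes values in $Y$. Call a set $Z$ on which $q_t$ has a constant value $k$ a *supported block* at time $t$ if:

* for every lower set $D$, at least a fraction $\alpha$ of $Z\cap D$ has $y\ge k$;
* for every upper set $E$, at least a fraction $\alpha$ of $Z\cap E$ has $y\le k$.

**Lemma 3** *If $X$ can be partitioned into supported blocks at time $t$, then $\delta_t(x)=\{q_t(x)\}$ for every $x$.*

**Proof.** Fix $k$, and compute the isotonic regression of $I(y\ge k)$ separately on $X^+=\{q_t\ge k\}$ and on $X^-=X\setminus X^+$. The lowest level set in $X^+$ is the intersection of $X^+$ with a lower set. Summing over the blocks and using (F1), we see that its value is at least $\alpha$. In the same way, all values on $X^-$ are at most $\beta$.

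Since $X^+$ is an upper set and $\beta<\alpha$, the two solutions together form an isotonic function on $X$. This function solves a relaxed problem, so it equals $p_k^t$. The claim follows from (1). ■

A single object with $q_t(x)=y(x)$ is a supported block. So is a set of objects with identical evaluations on $q_1,\dots,q_t$, of which at least a fraction $\alpha$ satisfy $q_t=y$.

A block supported at some threshold is also supported at every smaller one, and all our bounds are continuous in $\alpha$. It therefore suffices to construct examples for rational $\alpha$. We describe groups of identical objects by rational *masses*, which become numbers of objects after multiplication by a common denominator.

## 4 Upper bounds for the binary-class problem

The proof of Theorem 1 conditions on the whole history of an object. Lemma 2 permits conditioning only on monotone properties of the history. We use three such properties.

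**Theorem 4** *For every training set with two classes,*

$$Av\big(I(r\ge1)\big)\le\frac\beta\alpha,\qquad Av\big(\lceil r/2\rceil\big)\le\frac{\alpha\beta}{\gamma},\qquad Av\big(\lfloor r/2\rfloor\big)\le\frac{\beta^2}{\gamma}. \tag{5}$$

*In particular, $Av(r)\le\beta/\gamma$.*

**Proof.** Say that $x$ receives a *verdict* for class $c$ at time $t$ if it lies in the lower approximation of $c$, and either it has had no verdict so far or its latest verdict was for the other class. An object with any verdict has exactly $r(x)+1$ of them.

Give a verdict the score $\beta$ if $c=y(x)$, and $-\alpha$ otherwise. Two consecutive verdicts have total score $-\gamma$. Hence $v$ consecutive verdicts have total score at most

$$\beta\, I(v\text{ odd})-\gamma\lfloor v/2\rfloor . \tag{6}$$

Let $H_t$ and $L_t$ be the sets of objects whose latest verdict up to time $t$ is for class 1 and for class 0, respectively. Then $H_0=L_0=\emptyset$, and

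$$H_t=(H_{t-1}\cup A_t)\setminus B_t,\qquad L_t=(L_{t-1}\cup B_t)\setminus A_t .$$

By induction, $H_t$ is an upper set and $L_t$ is a lower set at time $t$. The table lists three families of verdicts and the objects receiving them at time $t$.

| Family | For class 1 | For class 0 |
|---|---|---|
| the first two verdicts of each object | $A_t\setminus\bigcup_{s<t}A_s$ | $B_t\setminus\bigcup_{s<t}B_s$ |
| all verdicts | $A_t\setminus H_{t-1}$ | $B_t\setminus L_{t-1}$ |
| all but the first verdict of each object | $A_t\cap L_{t-1}$ | $B_t\cap H_{t-1}$ |

Each entry has the form required in Lemma 2. Summing over $t$, we find that each family has a nonnegative total score.

In the first family, an object scores at most $\beta$ if $r=0$, and exactly $\beta-\alpha$ if $r\ge1$. This gives the first bound in (5).

Let $C=Av(\lceil r/2\rceil)$ and $F=Av(\lfloor r/2\rfloor)$. Then $\theta=C-F$ is the fraction of objects with odd $r$. Apply (6) with $v=r+1$ to the second family and with $v=r$ to the third. Objects without verdicts score zero and satisfy these estimates too. We obtain

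$$\gamma C\le\beta-\beta\theta,\qquad \gamma F\le\beta\theta. \tag{7}$$

Since $C=F+\theta$ and $\beta+\gamma=\alpha$, it follows that

$$\gamma C\le\alpha\theta,\qquad \gamma F\le\beta-\alpha\theta. \tag{8}$$

Adding $\alpha$ times (7) to $\beta$ times (8) gives $\gamma C\le\alpha\beta$ and $\gamma F\le\beta^2$. Finally, $Av(r)=C+F$. ■

Thus the average obeys the same bound as in VPRS. By Markov's inequality, the fraction of objects with $r\ge j$ is at most

$$b_j=\min\left\{\frac\beta\alpha,\ \frac{\alpha\beta}{\gamma\lceil j/2\rceil},\ \frac{\beta^2}{\gamma\lfloor j/2\rfloor}\right\}, \tag{9}$$

where the last term is omitted for $j=1$. As $1-\rho^2=\gamma/\alpha^2$, this is the expression given in the abstract. In the next section we show that it cannot be lowered for any $j$ or $\alpha$.

## 5 Training sets attaining the bounds

We use binary attributes and two classes. An object of *type* $(s,\ell)$, with *start* $s\ge1$ and *lifetime* $\ell\ge0$, is defined by

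$$q_t=\min\{\max\{t,s\},\,s+\ell\}\bmod 2,\qquad y=(s+\ell)\bmod 2. \tag{10}$$

Its evaluations are constant up to time $s$, then alternate $\ell$ times, and afterwards agree with its class. Objects with different starts are discernible, so VPRS would keep them in separate granules. While they alternate, however, they remain comparable by dominance. Objects that start later can therefore support those that started earlier.

Let $w_0,\dots,w_R$ be a rational probability distribution of lifetimes, and put

$$c_i=\sum_{\ell\ge i}w_\ell\big(I(\ell-i\text{ even})-\alpha\big),\qquad i=1,\dots,R. \tag{11}$$

Arrange these numbers with the odd indices increasing, followed by the even indices decreasing:

$$c_1,\ c_3,\ c_5,\ \dots,\ c_6,\ c_4,\ c_2. \tag{12}$$

**Lemma 5** *Suppose that $\sum_{\ell\text{ odd}}w_\ell=\beta$ and that all partial sums of (12) are nonnegative. Then there are training sets in which the distribution of $r$ is arbitrarily close to $w$.*

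**Proof.** Take a large $G$ and attributes $q_1,\dots,q_{G+R}$. For each $s=1,\dots,G$ and each $\ell$, include mass $w_\ell$ of type $(s,\ell)$.

Call a time $t$ *exceptional* if $2\le t\le R$ or $G+2\le t\le G+R$. For each exceptional $t$, add mass $R/\beta$ of type $(t-1,1)$ and mass $R\alpha/\beta^2$ of type $(t-1,0)$. The total added mass is at most $2R^2/\beta^2$, independently of $G$.

We partition $X$ into supported blocks at every time $t$. There are three kinds of objects.

1. *Objects with $s\ge t$.* Those with a given start $s$ have all evaluations so far equal to $s\bmod2$. This value is their class exactly when $\ell$ is even, which holds for a fraction $\alpha$ of them. So they form a supported block.
2. *Objects with $s+\ell<t$.* Each has $q_t=y$ and is a supported block by itself.
3. *Objects with $s<t\le s+\ell$.* We put all of them into one block $Z$.

It remains to check $Z$. Assume that $t$ is odd, so that $q_t=1$ on $Z$. The case of even $t$ follows by exchanging 0 and 1. Only the condition on lower sets needs proof.

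Call $i=t-s$ the *age* of an object of $Z$. Its vector $(q_1,\dots,q_t)$ is obtained from the alternating vector $(1,0,1,\dots,1)$ by overwriting the first $s$ entries. They are overwritten with zeros if the age is odd, and with ones if it is even. Hence objects of equal age have identical evaluations, and the ages are ordered by dominance, from the bottom, as

$$1,\ 3,\ 5,\ \dots,\ 6,\ 4,\ 2.$$

Every lower set meets $Z$ in an initial segment of this list.

An object of age $i$ has class 1 exactly when $\ell-i$ is even. If $t\ge2$ is not exceptional, the sum of $y-\alpha$ over age $i$ is therefore $c_i$, and every initial segment has a nonnegative sum by assumption. If $t$ is exceptional, the added objects of age 1 contribute $R$ to every nonempty initial segment. The other objects of $Z$ have total mass at most $R$, so the sum is again nonnegative. For $t=1$ the block is empty.

By Lemma 3, $\delta_t=\{q_t\}$ for all $t$. So an object of type $(s,\ell)$ has exactly $\ell$ reversals. Letting $G\to\infty$ completes the proof. ■

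Now we can state the main result.

**Theorem 6** *For every $\frac12<\alpha<1$ and $j\ge1$, the supremum over two-class training sets of the fraction of objects with $r(x)\ge j$ equals $b_j$.*

**Proof.** The upper bound is (9). For the lower bound, let $\alpha$ be rational and $R=j+1$. Let $o$ be the odd number and $e$ the even number in $\{j,j+1\}$. We find $w$ satisfying the assumptions of Lemma 5 with $w_o+w_e=b_j$.

Whenever the odd lifetimes have total mass $\beta$,

$$\sum_i c_i=\sum_\ell w_\ell\big(\lceil\ell/2\rceil-\alpha\ell\big)=\beta^2-\gamma F,\qquad\text{where } F=\sum_\ell w_\ell\lfloor\ell/2\rfloor. \tag{13}$$

It is thus enough to check that $F\le\beta^2/\gamma$, and that (12) consists of nonnegative terms followed by nonpositive ones.

*Case $b_j\le\beta$.* Here $j\ge2$, since $b_1=\beta/\alpha$. Set

$$w_o=b_j,\qquad w_1=\beta-b_j,\qquad w_0=\alpha .$$

All positive lifetimes are odd, so $c_i\ge0$ for odd $i$ and $c_i\le0$ for even $i$. Moreover, $F=b_j\lfloor j/2\rfloor\le\beta^2/\gamma$.

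*Case $b_j>\beta$.* Set

$$w_o=\beta,\qquad w_e=b_j-\beta,\qquad w_0=1-b_j .$$

From $b_j\le\beta/\alpha$ we get $w_e\le\beta^2/\alpha$. Every odd $i\le R$ is at most $o$, so $c_i\ge\beta^2-\alpha w_e\ge0$. For even $i<o$ we have $c_i\le\beta w_e-\alpha\beta\le0$. The only possible even index above $o$ is $e=o+1$. In that case $c_e=\beta w_e\ge0$, and this term comes first among the even indices in (12). So the signs are as required.

If $j$ is even, then $F=b_j\,j/2\le\beta^2/\gamma$. If $j$ is odd, then

$$F=b_j\lceil j/2\rceil-\beta\le\frac{\alpha\beta}{\gamma}-\beta=\frac{\beta^2}{\gamma}.$$

This proves the theorem. ■

Theorem 6 agrees with the VPRS bound for $j=1$ and exceeds it for every $j\ge2$. For $\alpha=0.8$ and $j=10$, the worst-case fraction is below $10^{-6}$ in VPRS and equals $1/75$ in stochastic DRSA. Since $b_j\sim2\beta^2/(\gamma j)$, no moment of $r$ of order greater than one is bounded over training sets. In two-class VPRS, all moments are bounded.

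## 6 The multi-class case

Stochastic DRSA treats $K$ classes through $K-1$ binary problems. By Theorem 1, adding up the bounds for these problems would be very wasteful in VPRS. In stochastic DRSA it gives the exact answer.

**Theorem 7** *For every $\frac12<\alpha<1$ and $K\ge2$, the supremum of $Av(r)$ over training sets with $K$ classes equals $(K-1)\beta/\gamma$.*

**Proof.** By (3), in each interval $(t_{i-1},t_i]$ of (2), at least one binary problem gives $x$ a verdict other than its first. So $r(x)$ is at most the sum of the numbers of reversals in the $K-1$ binary problems. Theorem 4 gives the upper bound.

For the lower bound, we take many copies of the VPRS example from section 2, using classes 1 and $K$. We then slow each passage between these classes down to $K-1$ steps. Let $\alpha$ be rational and fix integers $R$ and $N$. Put $e_i=1$ for even $i$ and $e_i=K$ for odd $i$.

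*Objects.* A *team* consists of layers $0,\dots,R$. Layer $i<R$ has mass $\rho^i(1-\rho)$ and class $e_i$. Layer $R$ has mass $\rho^R$, with a fraction $\alpha$ in class $e_R$ and the rest in class $e_{R+1}$. Let $S_i$ be the union of layers $i,\dots,R$. It has mass $\rho^i$, and a fraction $\alpha$ of it is in class $e_i$. This follows by downward induction from

$$\rho^i(1-\rho)+\beta\rho^{i+1}=\alpha\rho^i .$$

The training set consists of:

* $N$ teams;
* a *guide* $Z_{ik}$ of class $k$ and mass $\alpha/\beta$, for each $1\le i\le R$ and $1<k<K$;
* two *anchors*, of classes 1 and $K$, each of mass $RK(\alpha/\beta)^2$.

*Attributes.* On the first attribute, the teams have value 1, the anchors have their own classes, and $Z_{ik}$ has value $e_i$. Each further attribute repeats the previous one, except for the changes described now.

There are $R$ phases. Phase $i$ begins with an attribute that moves every guide $Z_{ik}$ to the value $k$. Then the teams take turns. In its turn, a team moves its set $S_i$ from $e_{i-1}$ to $e_i$, by one class per attribute.

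*Supported blocks.* Fix a time. Guides whose phase has not begun have the same evaluations as one of the anchors. Their total mass is at most $RK\alpha/\beta$, so each anchor forms a supported block together with the guides that agree with it.

In each team, let $S_i$ be the last set that has started to move, or $S_0$ if there is none. Its objects have identical evaluations so far. If its current value is $e_i$, it is a supported block.

Otherwise its value is some $k$ with $1<k<K$, which happens for at most one team. We then use the block $S_i\cup Z_{ik}$. By symmetry, assume $e_i=K$. The guide had value $K$ before phase $i$ and has had value $k$ since, while $S_i$ has not exceeded $k$ in this phase. Hence $Z_{ik}$ dominates $S_i$.

A lower set that meets this block therefore meets it in $S_i$ or in the whole block. In both, at least a fraction $\alpha$ has $y\ge k$. An upper set that meets the block meets it in $Z_{ik}$ or in the whole block. In both, the fraction with $y\le k$ is at least $(\alpha/\beta)/(\alpha/\beta+1)=\alpha$. So the block is supported.

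Every remaining object has its current value equal to its class. By Lemma 3, $\delta_t=\{q_t\}$ for all $t$.

*Counting.* In phase $i$, every object of $S_i$ is reversed $K-1$ times. Each team has mass 1, and the mass of the guides and anchors does not depend on $N$. Therefore

$$Av(r)\to(K-1)\sum_{i=1}^R\rho^i\qquad\text{as }N\to\infty .$$

Letting $R\to\infty$ gives $(K-1)\rho/(1-\rho)=(K-1)\beta/\gamma$. ■

The guides have negligible mass because they serve one team after another. This is impossible under indiscernibility, where objects that have been separated never share a granule again.

## 7 Choosing the order of attributes

The examples above present their attributes in a particular order. One might hope that a good selection procedure would avoid it. The following theorem excludes this.

**Theorem 8** *Let $X$ be a training set with attributes $q_1,\dots,q_T$, taken in this order, and let $\varepsilon>0$. There is a training set consisting of $N$ copies of $X$, with the same classes and with new attributes, that has the following property. For every order of the new attributes, there are at least $(1-\varepsilon)N$ copies in which each object has at least as many reversals as its original.*

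**Proof.** Let $\eta=\varepsilon/T$. Fix an integer $h\ge2$ with $T(e^{-h}+1/h)\le\eta/4$. Put $\lambda=h^{-2T}$ and fix an integer $v$ with $v^\lambda\ge4$. For a large integer $M$, let

$$m_t=Mh^{2t}\quad(t=1,\dots,T),\qquad m=m_T,\qquad N=m^2 .$$

Let $q_0$ be a constant attribute. We define $m$ new attributes at random, with all choices independent. For attribute $i$, choose a uniformly random ranking of the $N$ copies. For each copy $c$, choose also an index $\omega(c,i)$, equal to $s\in\{1,\dots,T\}$ with probability $h^{1-2s}/M$ and to 0 otherwise. Attribute $i$ orders objects from different copies by the ranking, and objects within copy $c$ by $q_{\omega(c,i)}$.

Let $P$ be a set of $m_t$ new attributes. Call a copy $c$ *good* for $P$ if:

1. the nonzero values among $\omega(c,i)$, $i\in P$, are exactly $1,\dots,t$;
2. no other copy is ranked above $c$ by all attributes of $P$, or below $c$ by all of them.

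With respect to $P$, the objects of a good copy are incomparable with all other objects, and dominance among them is $\succeq_t$. So their decisions are the decisions $\delta_t$ of their originals. We show that, with probability tending to 1 as $M\to\infty$, every such $P$ has at most $\eta N$ copies that are not good.

Consider condition 1. A given index $1\le s\le t$ is missing with probability at most $e^{-h}$. A given index $s>t$ is present with probability at most $1/h$. So the condition fails with probability at most $\eta/4$, independently for different copies. By Hoeffding's inequality and a union bound over $P$, the probability that it fails for more than $\eta N/2$ copies for some $P$ is at most

$$2^m\exp(-\eta^2m^2/8)\to0 .$$

Now suppose that condition 2 fails for at least $v$ copies. Choose $v$ of them, and for each choose an ordered pair of copies witnessing the failure. Keep a minimal subfamily of these pairs that covers the same copies. By minimality, it is a union of vertex-disjoint stars, with at most $v$ edges and at least $v$ vertices.

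One random ranking orders all pairs of a given star with $d$ vertices as prescribed with probability at most $1/d$, since the rank of the center within the star is then determined. Different stars are independent, and a product of integers $d\ge2$ is at least their sum. So one ranking agrees with the whole family with probability at most $1/v$. There are at most $N^{2v}$ families, and $|P|\ge\lambda m$. Hence the probability that condition 2 fails for at least $v$ copies for some $P$ is at most

$$2^mN^{2v}v^{-\lambda m}\le m^{4v}2^{-m}\to0 .$$

For large $M$ we have $v\le\eta N/2$, so a suitable choice of attributes exists. Fix it, and take any order of the attributes. All but at most $T\eta N=\varepsilon N$ copies are good for each of the initial segments of lengths $m_1<\dots<m_T$. In these copies, $\delta_1,\dots,\delta_T$ occurs as a subsequence of the decisions, which proves the theorem. ■

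Applying Theorem 8 to the examples of sections 5 and 6, we see that the suprema in Theorems 6 and 7 do not change when each training set is evaluated in its most favorable order. This covers forward selection by any criterion, continued until all attributes are used. It also covers complete backward elimination, because (2) is unchanged by reversing time.

## 8 Conclusions

We have determined how often, in the worst case, stochastic DRSA contradicts its earlier decisions as attributes are added. For two classes it shares with VPRS the sharp bound $(1-\alpha)/(2\alpha-1)$ on the average number of reversals. The exponential tail of VPRS is lost, and its exact replacement is (9). For $K$ classes, the worst-case average is exactly $K-1$ times the binary one, whereas in VPRS it grows at most logarithmically. None of these bounds for stochastic DRSA can be improved by choosing the order of attributes.

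Our extremal training sets use many attributes. The exact bounds for a fixed number of attributes remain open, as does a description of all distributions that the number of reversals can have.
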